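\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\mix}{{\pi_{\mathrm{mix}}}}
\newcommand{\tp}{\tilde{\pi}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Optimal Improvement Bounds and Safe Weights\\ for Mixed Policies under Maximum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collaborating agents in Maximum Entropy Reinforcement Learning (MERL) can learn from one another by mixing their policies. The mixed policy improvement bound of Yu, Li, Liang and Zhao guarantees a gain that consists of an advantage term, a penalty quadratic in the mixing weight, and a Jensen-Shannon (JS) bonus. However, the penalty and the bonus are estimated separately, although the disagreement that causes the former also produces the latter. We analyze them jointly and obtain a certainty-equivalent bound, whose penalty for small weights is cubic. Its leading constant is optimal for every discount factor, and its general form becomes exact as the discount factor tends to one. Moreover, we characterize the best possible bound, given the mean and range of the advantage and the average total variation distance, by a fixed-point equation in one real variable. Finally, we determine the largest safe mixing weight up to absolute constants. For a small policy advantage $A$, the best guaranteed gain has order $A^{3/2}$, where the quadratic bound gives $A^2$, and we compute its constant.
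\end{abstract}

\section{Introduction}
Soft Actor-Critic (SAC) \cite{sac} and other MERL methods maximize the sum of reward and policy entropy. When several such learners exchange policies, each of them has to decide how much weight a received policy deserves, preferably before deploying it.

\subsection{Problem Statement and Motivation}
Let an agent with policy $\pi$ receive a referential policy $\tp$ and form $\mix=(1-\beta)\pi+\beta\tp$. Extending Conservative Policy Iteration (CPI) \cite{cpi} to the soft objective $\eta$, Yu \emph{et al.} \cite[Theorem 1]{yu} prove
\begin{equation}\label{eq:yu}
\eta(\mix)-\eta(\pi)\ \ge\ \beta\bA-\frac{2\gamma\varepsilon\beta^2}{(1-\gamma)^2}+\alpha\bJ .
\end{equation}
Here $\gamma$ is the discount factor, $\alpha$ is the temperature, $\bA$ is the soft policy advantage, $\varepsilon$ bounds the advantage at each state, and $\bJ\ge0$ is the JS divergence accumulated along trajectories of $\mix$. The last quantity refers to a policy that has not been run yet, and the mixing criterion of \cite{yu} drops it. The resulting weight is the one that CPI would choose without entropy.

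This loses a great deal. The penalty accounts for the possibility that $\tp$ steers the agent into states where its advice is poor. To do so, $\tp$ must disagree with $\pi$, and disagreement earns entropy. We ask how much of the penalty survives once this is taken into account.

\subsection{Contribution}
Our results require no assumption on the size or the ergodicity of the Markov Decision Process (MDP), nor on how $\tp$ was obtained.
\begin{itemize}
\item We bound the improvement by a certainty equivalent of the advantage under the current policy (Theorem \ref{th:ce}). In particular, with $Z=\frac{2\gamma\varepsilon\beta}{\alpha(1-\gamma)}$ and $\beta e^Z<1$,
\begin{equation}\label{eq:headline}
\eta(\mix)-\eta(\pi)\ \ge\ \beta\bA-\frac{\gamma^2\varepsilon^2\beta^3}{2\alpha(1-\gamma)^2}\cdot\frac{e^Z}{1-\beta e^Z}.
\end{equation}
\item We identify the exact worst case for every discount factor, temperature and weight (Theorem \ref{th:opt}). It implies \eqref{eq:yu} and its total variation refinements. We also prove that the explicit bounds are sharp in the small-weight and long-horizon limits (Theorem \ref{th:sharp}).
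\item For $0<\bA\le\frac{\varepsilon}{2(1-\gamma)}$, we show that the largest safe weight is, up to absolute constants, the smaller of $1$ and
\begin{equation}\label{eq:beta0}
\beta^\circ=\frac{1-\gamma}{\gamma\varepsilon}\Big[(1-\gamma)\bA+\alpha\log\big(1+\sqrt{\bA/\alpha}\big)\Big]
\end{equation}
(Theorem \ref{th:weight}). The criterion of \cite{yu} corresponds to the first term in the bracket. When $\bA\le\alpha$, the second term is larger by a factor of order $\sqrt{\alpha/\bA}/(1-\gamma)$.
\end{itemize}

\subsection{Related Works}
The quadratic penalty originates in CPI \cite{cpi}, and TRPO \cite{trpo} carries it over to general updates. Safe policy iteration \cite{spi} sharpens it by means of the range of the advantage and the maximal Total Variation (TV) distance, while \cite{cpo,metelli} use the average TV distance. The soft version of these refinements is \eqref{eq:spi} below, which serves as our benchmark. Lobel and Parr \cite{lobel} make the related simulation lemma tight by tracking the overlap of two processes. More recent studies extend CPI to function approximation \cite{eshwar}, exploit resets \cite{samanta}, or replace conservative updates by sampling from an approximation of the next policy \cite{sandhu}.

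On the regularized side, Zhu \emph{et al.} \cite{zhu} use the closeness of consecutive regularized greedy policies to simplify the quadratic penalty. That argument is unavailable for a policy received from another agent. Mixtures as a policy class in MERL are studied in \cite{baram,he}. The closest work is \cite{yu}, from which we take the setting and the identity \eqref{eq:identity}. Table \ref{tab:related} summarizes the comparison.

Two of our tools come from information economics. The JS divergence \cite{lin} is the mutual information between the action and the coin that selects the policy. Hence the worst case can be found by splitting a posterior belief, as in \cite{kg}. The rare jumps in our long-horizon example are modeled on the Poisson signals of \cite{zhong}.

\begin{table}[t]
\centering
\caption{Improvement bounds for mixed policies.}\label{tab:related}
\begin{tabular}{lccl}
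\toprule
References & Soft objective & Penalty for small $\beta$ & Description\\
\midrule
\cite{cpi,trpo} & no & quadratic & Coupling of trajectories\\
\cite{spi,cpo,metelli} & no & quadratic & Penalty scaled by a TV distance\\
\cite{yu} & yes & quadratic & JS bonus kept as a separate term\\
This work & yes & cubic & Joint worst case of penalty and bonus, with matching MDPs\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Organization}
Section \ref{sec:pre} fixes notation and Section \ref{sec:model} poses the worst-case problem. The bounds are stated in Section \ref{sec:bound} and applied to the choice of the weight in Section \ref{sec:weight}. Section \ref{sec:num} compares them with earlier guarantees, and Section \ref{sec:end} closes with limitations. The longer proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}
Consider an MDP with standard Borel state and action spaces, bounded rewards, initial distribution $\rho_0$, discount factor $\gamma\in(0,1)$ and temperature $\alpha>0$. Policies are stationary. They have densities with respect to a fixed $\sigma$-finite measure, and their entropies $H(\pi(\cdot|s))$ are bounded in $s$. Logarithms are natural. The soft value functions are
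\[
V^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r_t+\alpha H(\pi(\cdot|s_t))\big)\,\Big|\,s_0=s\Big],\qquad
A_\pi(s,a)=r(s,a)+\gamma\E[V^\pi(s')\,|\,s,a]-V^\pi(s),
\]
and $\eta(\pi)=\E_{\rho_0}V^\pi$. We write $P_\pi$ for the state transition operator. As in \cite{yu}, the visitation measure is unnormalized, so that $\E_{d_\pi}f=\sum_{t\ge0}\gamma^t\E_\pi f(s_t)$. The Kullback-Leibler divergence is $\mathrm{D_{KL}}$, and $\kl(w\|w')$ is its value for two Bernoulli laws.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
Fix $\beta\in(0,1)$. An \emph{instance} is an MDP together with two policies $\pi$ and $\tp$. At each state $s$, define
\begin{align*}
g(s)&=\E_{a\sim\tp}A_\pi(s,a)+\alpha H(\tp(\cdot|s)),&\bA&=\E_{d_\pi}g,\\
j(s)&=\beta\,\mathrm{D_{KL}}(\tp\|\mix)(s)+(1-\beta)\,\mathrm{D_{KL}}(\pi\|\mix)(s),&\bJ&=\E_{d_\mix}j,\\
\delta(s)&=\tfrac12\|\tp(\cdot|s)-\pi(\cdot|s)\|_1,&\bD&=\E_{d_\pi}\delta .
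\end{align*}
Thus $\bA$ is the quantity $\bA^+_\pi(\tp)$ of \cite{yu}, and $j$ is the skew JS divergence. Lemmas 3--5 of \cite{yu} give the identity $\eta(\mix)-\eta(\pi)=\E_{d_\mix}[\beta g+\alpha j]$. For any $\sigma\in[0,\alpha]$, we write it as
\begin{equation}\label{eq:identity}
\eta(\mix)-\eta(\pi)=\Delta_\sigma+(\alpha-\sigma)\bJ,\qquad \Delta_\sigma:=\E_{d_\mix}[\beta g+\sigma j].
\end{equation}
The parameter $\sigma$ is the part of the temperature spent on reducing the penalty. A bound on $\Delta_0$ retains the whole bonus, as \eqref{eq:yu} does, whereas $\Delta_\alpha$ is the improvement itself.

For $a\sim\mix(\cdot|s)$, the ratio $L=\pi(a|s)/\mix(a|s)$ has mean one and lies in $I=[0,1/(1-\beta)]$. Substitution in the definitions yields
\begin{equation}\label{eq:L}
j(s)=\E k(L),\qquad \delta(s)=\frac{\E|L-1|}{2\beta},\qquad\text{where } k(\ell):=\kl\big((1-\beta)\ell\,\|\,1-\beta\big).
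\end{equation}
Since $j+\mathrm{D_{KL}}(\mix\|\pi)=\beta\,\mathrm{D_{KL}}(\tp\|\pi)$, we also have
\begin{equation}\label{eq:jkl}
j(s)\le\beta\,\mathrm{D_{KL}}(\tp\|\pi)(s).
\end{equation}

Suppose that $l\le g\le u$ with $l<u$. The setting of \eqref{eq:yu} is $u=-l=\varepsilon$. We normalize by
\[
b=\frac{g-l}{u-l},\qquad p=(1-\gamma)\E_{d_\pi}b=\frac{(1-\gamma)\bA-l}{u-l},\qquad w_0=\frac{\beta l}{1-\gamma},\qquad W=\frac{\beta(u-l)}{1-\gamma}.
\]
Then $\beta\bA=w_0+pW$ and $\Delta_\sigma=w_0+\E_{\rho_0}y$, where $y\ge0$ is the bounded solution of
\begin{equation}\label{eq:y}
y=(1-\gamma)Wb+\sigma j+\gamma P_\mix y .
\end{equation}

In this notation, the argument of \cite{spi,cpo,metelli} gives
\begin{equation}\label{eq:spi}
\eta(\mix)-\eta(\pi)\ \ge\ \beta\bA-\gamma\beta W\bD+\alpha\bJ .
\end{equation}
Indeed, $f=\sum_t\gamma^tP_\mix^t(\beta g)$ has oscillation at most $W$, and $\Delta_0-\beta\bA=\gamma\beta\,\E_{d_\pi}(P_{\tp}-P_\pi)f$. As $\bD\le1/(1-\gamma)$, inequality \eqref{eq:spi} implies \eqref{eq:yu}.

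\subsection{Problem Formulation}
For fixed $\alpha,\beta,\gamma,l,u$, and for $l<(1-\gamma)A<u$ and $D>0$, the best possible bound is
\begin{equation}\label{eq:Phi}
\Phi_\sigma(A,D)=\inf\big\{\Delta_\sigma:\ \text{instances with } l\le g\le u,\ \bA=A,\ \bD\le D\big\}.
\end{equation}
We write $\Phi_\sigma(A)$ when $D=1/(1-\gamma)$, which makes the last constraint vacuous. As in \eqref{eq:yu}, the magnitude of the rewards is not among the data. All optimality claims below refer to \eqref{eq:Phi}.

Our examples are described by \emph{skeletons}. A skeleton is a finite instance without rewards, in which $g$ (equivalently, $b$) is prescribed freely. The quantities $\bA$, $\bD$ and $\Delta_\sigma$ are defined by the formulas above. By Lemma \ref{lem:real} in Appendix A, every skeleton is a limit of genuine finite instances with the same $g$ and $\bA$, so its value $\Delta_\sigma$ bounds $\Phi_\sigma(\bA)$ from above. We denote by $\bot$ and $\top$ absorbing states with a single action, at which $b=0$ and $b=1$, respectively. Thus $y(\bot)=0$ and $y(\top)=W$. To \emph{fall} or to \emph{rise} is to take an action leading to $\bot$ or to $\top$.

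\section{Optimal Mixed Policy Improvement Bounds under MERL}\label{sec:bound}
For $\tau>0$, put $\lambda=\tau\log(1/\beta)$ and
\begin{equation}\label{eq:chi}
\Psi(z)=\tau(1-\beta)\log\frac{1-\beta}{e^{-z/\tau}-\beta}\quad(z<\lambda),\qquad
\chi(x)=\exp\Big(-\int_x^\lambda\frac{dz}{\Psi(z)}\Big)\quad(0<x<\lambda).
\end{equation}
Set $\chi(0)=0$, and $\chi(x)=1$ for $x\ge\lambda$. By Lemma \ref{lem:chi}, $\chi$ is a concave utility function that maps $[0,\lambda]$ increasingly onto $[0,1]$. Let $\chi^{-1}:[0,1]\to[0,\lambda]$ be the inverse map.

\begin{theorem}[Certainty-Equivalent Improvement Bound]\label{th:ce}
Let $\sigma\in(0,\alpha]$ and $\tau=\sigma/\gamma$. Every instance with $l\le g\le u$ satisfies
\begin{align}
\eta(\mix)-\eta(\pi)&\ge w_0+\chi^{-1}\Big((1-\gamma)\E_{s\sim d_\pi}\chi\big(Wb(s)\big)\Big)+(\alpha-\sigma)\bJ\label{eq:ce}\\
&\ge w_0+\chi^{-1}\big(p\chi(W)\big)+(\alpha-\sigma)\bJ.\label{eq:cep}
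\end{align}
If $Z:=\gamma W/\sigma$ satisfies $\beta e^Z<1$, then also
\begin{equation}\label{eq:cubic}
\eta(\mix)-\eta(\pi)\ \ge\ \beta\bA-\frac{\sigma Z^2}{8}\cdot\frac{\beta e^Z}{1-\beta e^Z}+(\alpha-\sigma)\bJ .
\end{equation}
\end{theorem}
Appendix B contains the proof.

\textbf{Remark:} With $\sigma=\alpha$, no expectation under $\mix$ remains, and \eqref{eq:cubic} with $u=-l=\varepsilon$ is \eqref{eq:headline}. According to \eqref{eq:ce}, the agent may ignore the change of state distribution altogether, provided that it evaluates the advantage with the risk-averse utility $\chi$.

We next solve \eqref{eq:Phi} for all parameters. Let $\mathcal F$ be the set of concave functions $F:[0,\infty)\to\mathbb R$ for which $\|F\|=\sup_x|F(x)|/(1+x)$ is finite. For $\mu\in\mathbb R$ and $\nu\ge0$, define
\begin{equation}\label{eq:T}
(\mathcal T_{\mu,\nu}F)(x)=\min_{z\in\{l,u\}}(\beta-\mu x)z+\inf_L\ \E\Big[\sigma k(L)+\frac{\nu x|L-1|}{2\beta}+\gamma F(xL)\Big],
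\end{equation}
where $L$ ranges over random variables with mean one and at most two values, both in $I$.

\begin{theorem}[The Optimal Bound]\label{th:opt}
For each $\sigma\in[0,\alpha]$, the map $\mathcal T_{\mu,\nu}$ is a $\gamma$-contraction of $\mathcal F$ and has a unique fixed point $F_{\mu,\nu}$ there. For $l<(1-\gamma)A<u$ and $D>0$,
\begin{equation}\label{eq:dual}
\Phi_\sigma(A,D)=\max_{\mu\in\mathbb R,\ \nu\ge0}\big\{\mu A-\nu D+F_{\mu,\nu}(1)\big\}.
\end{equation}
The infimum in \eqref{eq:Phi} is unchanged when it is restricted to finite MDPs.
\end{theorem}
This is proved in Appendix C.

\textbf{Remark:} Being the exact infimum, \eqref{eq:dual} with $\sigma=0$ is at least $\beta A-\gamma\beta WD$. Through \eqref{eq:identity}, it therefore implies \eqref{eq:spi} and \eqref{eq:yu} with the full JS bonus retained. Whatever the state and action spaces are, the fixed point is a function of one real variable, namely the likelihood ratio of a trajectory.

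The following result, proved in Appendix D, evaluates the optimal bound in three regimes.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $p\in(0,1)$ correspond to $\bA=A$.
\begin{enumerate}
\item[(i)] \emph{Small weights.} For $\sigma>0$ and $Z=\gamma W/\sigma$,
\begin{equation}\label{eq:split}
\Phi_\sigma(A)\le\beta A-\sigma\beta\Lambda_p(Z),\qquad \Lambda_p(Z):=pZ+\log(1-p+pe^{-Z})\ge0 .
\end{equation}
Consequently, for $p=1/2$ and fixed $\gamma,\sigma,l,u$, the ratio of $\beta A-\Phi_\sigma(A)$ to the penalty in \eqref{eq:cubic} tends to one as $\beta\to0$.
\item[(ii)] \emph{Long horizons.} Fix $\beta$, $\sigma>0$, $W$ and $p$, and let $l,u,A$ vary accordingly with $\gamma$. With $\chi$ defined by $\tau=\sigma$,
\[
\lim_{\gamma\to1}\big(\Phi_\sigma(A)-w_0\big)=\chi^{-1}\big(p\chi(W)\big).
\]
\item[(iii)] \emph{No entropy spent.} If $n\ge0$ is the integer with $\gamma^{n+1}<p\le\gamma^n$, then
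\[
\Phi_0(A)=w_0+W(1-\beta)^n\Big(p-\frac{\beta\gamma^{n+1}}{1-\gamma+\gamma\beta}\Big).
\]
\end{enumerate}
\end{theorem}

\textbf{Remark:} The expression in (iii) with $n=0$ is the CPI bound $\beta A-\gamma\beta W/(1-\gamma+\gamma\beta)$. Thus, without the entropy term, the quadratic penalty is really incurred.

\section{Regulated Mixture with the Largest Safe Weight}\label{sec:weight}
In this section $u=-l=\varepsilon$, $\sigma=\alpha$ and $\bA=A>0$. We abbreviate
\[
x=\frac A\alpha,\qquad \omega=\frac{(1-\gamma)A}{\varepsilon}\le1,\qquad Z=\frac{2\gamma\varepsilon\beta}{\alpha(1-\gamma)}.
\]
With $\beta^\circ$ as in \eqref{eq:beta0}, these quantities satisfy
\begin{equation}\label{eq:rel}
p=\frac{1+\omega}2,\qquad 2\gamma\beta x=\omega Z,\qquad Z=\frac{2\beta}{\beta^\circ}\big[(1-\gamma)x+\log(1+\sqrt x)\big].
\end{equation}
If $B$ is a Bernoulli variable with mean $p\ge1/2$, all moments of $p-B$ are nonnegative. Hence
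\begin{equation}\label{eq:Lam}
e^{\Lambda_p(Z)}=\E e^{Z(p-B)}\ge1+p(1-p)Z^2/2 .
\end{equation}

\subsection{Choice of the Weight}
\begin{theorem}[Largest Safe Weight]\label{th:weight}
For all $\gamma\in(0,1)$ and $\alpha,\varepsilon>0$, the following hold.
\begin{itemize}
\item If $\beta\le\frac18\min\{1,\beta^\circ\}$, then $\eta(\mix)-\eta(\pi)\ge\beta A/2$ in every instance with $|g|\le\varepsilon$ and $\bA=A$.
\item If $\omega\le1/2$ and $12\beta^\circ\le\beta<1$, then $\eta(\mix)<\eta(\pi)$ in some finite instance with $|g|\le\varepsilon$ and $\bA=A$.
\end{itemize}
\end{theorem}

\begin{proof}
In the first case, \eqref{eq:rel} gives $4Z\le(1-\gamma)x+\log(1+\sqrt x)$. If $2Z\le(1-\gamma)x$, the penalty in \eqref{eq:yu} equals $\alpha\beta Z/(1-\gamma)\le\beta A/2$, as required.

Otherwise $Z\le\frac12\log(1+\sqrt x)\le\sqrt x/2$. We also have $\omega/\gamma\le2$. This is clear for $\gamma\ge1/2$, and for $\gamma<1/2$ it follows from $\omega/\gamma=2\beta x/Z<4\beta/(1-\gamma)\le1$. Therefore $\beta\sqrt x=\omega Z/(2\gamma\sqrt x)\le1/2$, and $\beta e^Z\le\beta+\beta\sqrt x<3/4$. Since $Z\le2\sinh(Z/2)$, we have $Z^2e^Z\le(e^Z-1)^2\le x$. The penalty in \eqref{eq:cubic} is thus at most $\alpha\beta x/2=\beta A/2$.

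In the second case, $Z\ge24[(1-\gamma)x+\log(1+\sqrt x)]$ and $1/2<p\le3/4$. By Lemma \ref{lem:real}, it suffices to find a skeleton with $\Delta_\alpha<0$. If $x\le1$, then $\log(1+\sqrt x)\ge\sqrt x\log2$, so $Z>16\sqrt x$. By \eqref{eq:Lam}, $e^{\Lambda_p(Z)}\ge1+3Z^2/32>1+24x>e^x$. The skeleton proving \eqref{eq:split} then has $\Delta_\alpha\le\alpha\beta(x-\Lambda_p(Z))<0$.

If $x>1$, then $Z>16$ and $\log(4x)\le4\log(1+\sqrt x)\le Z/4$. Take an initial state with $b=p$. There $\pi$ stays, rises and falls with probabilities $1-1/x$, $p/x$ and $(1-p)/x$, while $\tp$ always falls. By \eqref{eq:jkl}, $j\le\beta\log(4x)\le\beta pZ/2$ at this state. Solving \eqref{eq:y} and using $\gamma W=\alpha Z$, we obtain
\[
\Delta_\alpha-\beta A=\frac{\alpha(j-\beta pZ)}{1-\gamma(1-\beta)(1-1/x)}\le-\frac{\alpha\beta pZ/2}{1-\gamma+1/x+\gamma\beta}=-\beta A\cdot\frac{pZ/2}{(1-\gamma)x+1+\omega Z/2}.
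\]
The last fraction exceeds one, because $(p-\omega)Z/2\ge Z/8>Z/24+Z/16>(1-\gamma)x+1$.
\end{proof}

\textbf{Remark:} An agent can therefore accept every referential policy with $\bA>0$ and assign it the weight $\frac18\min\{1,\beta^\circ\}$. This rule has the same inputs $\bA$ and $\varepsilon$ as Corollary 1 of \cite{yu}, so it needs no additional communication. It does not require an estimate of $\bJ$.

\subsection{Guaranteed Gain Analysis}
Let $G(A)=\sup_{0<\beta<1}\Phi_\alpha(A)$ be the largest gain that can be guaranteed from $A$ and $\varepsilon$. For comparison, the first two terms of \eqref{eq:yu} certify at most $(1-\gamma)^2A^2/(8\gamma\varepsilon)=\omega^2\varepsilon/(8\gamma)$.

\begin{corollary}\label{cor:gain}
If $\omega\le1/2$, then $\frac1{16}A\min\{1,\beta^\circ\}\le G(A)\le12A\min\{1,\beta^\circ\}$. Moreover,
\begin{align}
G(A)&\sim\sqrt{\frac{8\alpha}{27}}\;\frac{1-\gamma}{\gamma\varepsilon}\,A^{3/2}&&\text{as $A\to0$, with $\alpha,\gamma,\varepsilon$ fixed},\label{eq:32}\\
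G(A)&\sim\frac{\alpha\omega}{2}\log\frac1{1-\gamma}&&\text{as $\gamma\to1$, with $\alpha,\varepsilon$ and $\omega\in(0,1)$ fixed}.\label{eq:log}
\end{align}
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{th:weight} and from $\Phi_\alpha(A)\le\beta A$, which is contained in \eqref{eq:split}.

For \eqref{eq:32}, inequalities \eqref{eq:split} and \eqref{eq:Lam} show that $\Phi_\alpha(A)>0$ forces $Z=O(\sqrt x)$. In that range, since $p\to1/2$, the bounds \eqref{eq:cubic}, \eqref{eq:split} and \eqref{eq:Lam} give, uniformly,
\[
\Phi_\alpha(A)=\frac{\alpha^2(1-\gamma)}{2\gamma\varepsilon}\,Z\Big(x-(1+o(1))\frac{Z^2}8\Big).
\]
The function $Z(x-Z^2/8)$ is largest at $Z=\sqrt{8x/3}$, which yields the constant.

For \eqref{eq:log}, write $T=1/(1-\gamma)$. Choose $Z=(1-\xi)\log T$ with $\xi\in(0,1)$ fixed. Then $\beta=O(T^{-1}\log T)$ and the penalty in \eqref{eq:cubic} tends to zero, while $\beta A=\alpha\omega Z/(2\gamma)$. Letting $\xi\to0$ proves the lower bound.

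Conversely, if $W\le\alpha\log T$, then $\Phi_\alpha(A)\le\beta A=\omega W/2\le\frac{\alpha\omega}{2}\log T$. If $W>\alpha\log T$, then $\beta\ge1/T$ for large $T$. Start with probability $p$ in a state with $b=1$, where $\pi$ stays and $\tp$ falls, and otherwise start in $\bot$. At the former state $j$ is the binary entropy of $\beta$, which is at most $\beta\log(e/\beta)$. Since $1-\gamma+\gamma\beta\ge\beta$,
\[
\Delta_\alpha=-\frac W2+p\,\frac{2\beta\varepsilon+\alpha j}{1-\gamma+\gamma\beta}\le\Big(p-\frac12\Big)\alpha\log T+2\varepsilon+\alpha .
\]
As $p-1/2=\omega/2$, this proves the upper bound.
\end{proof}

\section{Numerical Results and Discussions}\label{sec:num}
\subsection{Comparison with the Quadratic Criterion}
Table \ref{tab:num} compares the largest gain certified by the first two terms of \eqref{eq:yu} with the value of \eqref{eq:headline} at $Z=0.75$, $1.6$ and $2.5$, respectively. The entries are rounded evaluations of the formulas and involve no simulation.

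\begin{table}[h]
\centering
\caption{Certified gains for $\gamma=0.99$, $\alpha=0.2$ and $\varepsilon=1$.}\label{tab:num}
\begin{tabular}{c|cc|cc}
\toprule
&\multicolumn{2}{c|}{Criterion of \cite{yu}}&\multicolumn{2}{c}{Bound \eqref{eq:headline}}\\
$\bA$&$\beta$&Gain&$\beta$&Gain\\
\midrule
$0.1$&$2.5\times10^{-6}$&$1.3\times10^{-7}$&$7.6\times10^{-4}$&$5.3\times10^{-5}$\\
$1$&$2.5\times10^{-5}$&$1.3\times10^{-5}$&$1.6\times10^{-3}$&$1.1\times10^{-3}$\\
$10$&$2.5\times10^{-4}$&$1.3\times10^{-3}$&$2.5\times10^{-3}$&$2.0\times10^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with Total Variation Bounds}
One might hope to recover \eqref{eq:headline} by balancing the last two terms of \eqref{eq:spi} through Pinsker's inequality. This loses a factor $1/(1-\gamma)$, even when $\bD$ and $\bJ$ are known exactly. Let $\beta\to0$ and $Z=\gamma W/\alpha$, and take $\pi=(\frac12,\frac12)$ and $\tp=(\frac12+\frac Z4,\frac12-\frac Z4)$ at every state. By \eqref{eq:jkl},
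\[
\gamma\beta W\bD=\frac{\alpha\beta Z^2}{4(1-\gamma)},\qquad \alpha\bJ\le(1+o(1))\frac{\alpha\beta Z^2}{8(1-\gamma)}.
\]
The net penalty in \eqref{eq:spi} is then at least $(1-o(1))\alpha\beta Z^2/(8(1-\gamma))$. On the same instances, \eqref{eq:cubic} with $\sigma=\alpha$ charges $(1+o(1))\alpha\beta Z^2/8$. On the other hand, when $\bJ$ is known to be large, a smaller $\sigma$ is preferable, which is why the theorems leave $\sigma$ free.

\section{Conclusions \& Future Work}\label{sec:end}
We have determined the optimal form of the mixed policy improvement bound under MERL. The entropy of the mixture turns the quadratic penalty into a cubic one and raises the safe weight to the order of \eqref{eq:beta0}. Like Theorem 1 of \cite{yu}, our results concern exact advantages and mixtures of distributions, which are executed by choosing one of the two policies at random at each step. They make no claim about the averaging of network parameters. That operation, the effect of critic errors, and the further gain available from a known reward bound are left for future work.

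\section*{Appendix: Proofs}
\subsection*{A. Realization of Skeletons}
\begin{lemma}\label{lem:real}
For every skeleton there are finite instances, indexed by $\xi\in(0,1)$, with nonnegative rewards, the same $g$ and $\bA$, and $\bD>0$. Their values $\bD$ and $\Delta_\sigma$ converge to those of the skeleton as $\xi\to0$.
\end{lemma}
\begin{proof}
Replace each action $a$ by two actions $(a,c)$, $c=\pm1$, with the same transitions. Both policies draw $a$ as before and draw $c$ independently, with mean $0$ under $\pi$ and mean $\xi$ under $\tp$. The state processes under $\pi$ and $\mix$ are unchanged. For the extended policies, set
\[
r(s,(a,c))=c\,\frac{g(s)+\alpha H(\pi(\cdot|s))-\alpha H(\tp(\cdot|s))}{\xi}-\alpha H(\pi(\cdot|s)).
\]
Then $V^\pi=0$ and $A_\pi=r$, so the advantage of $\tp$ at $s$ is the prescribed $g(s)$. Adding a constant makes the rewards nonnegative and leaves $A_\pi$ unchanged. Finally, $\delta\ge\xi/2$, and both $j$ and $\delta$ converge to their skeleton values as $\xi\to0$.
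\end{proof}

\subsection*{B. Proof of Theorem \ref{th:ce}}
The proof rests on three lemmas. From \eqref{eq:chi}, we have $\Psi(0)=0$ and
\begin{equation}\label{eq:Psi'}
\Psi'(z)=\frac{1-\beta}{1-\beta e^{z/\tau}},\qquad (\log\Psi')'(z)=\frac1\tau\cdot\frac{\beta e^{z/\tau}}{1-\beta e^{z/\tau}} .
\end{equation}
Hence $\Psi'$ is positive, increasing and log-convex. In particular $\Psi(z)\ge z$, since $\Psi'(0)=1$.

\begin{lemma}\label{lem:gibbs}
For $z<\lambda$ and $\ell\in I$, we have $\tau k(\ell)\ge z-\ell\Psi(z)$, with equality at $\ell=1/\Psi'(z)$.
\end{lemma}
\begin{proof}
Expanding the logarithms shows that $\tau k(\ell)-z+\ell\Psi(z)=\tau\,\kl\big((1-\beta)\ell\,\|\,1-\beta e^{z/\tau}\big)$.
\end{proof}

\begin{lemma}\label{lem:chi}
The function $\chi$ is continuous and concave on $[0,\infty)$, and strictly increasing on $[0,\lambda]$. For $0<c<\lambda$ and $x\ge0$,
\begin{equation}\label{eq:tangent}
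\chi(x)\le\chi(c)-\chi'(c)\Psi(c-x).
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity and continuity follow from $\Psi>0$ on $(0,\lambda)$, from $\Psi(z)\sim z$ at $0$, and from $\Psi(z)\to\infty$ at $\lambda$.

Let $\Gamma(x)=\Psi(c)-\Psi(c-x)$, which is increasing and vanishes at $0$. Since $\chi'=\chi/\Psi$ on $(0,\lambda)$, the right side of \eqref{eq:tangent} equals $\chi(c)\Gamma(x)/\Gamma(c)$. Both sides vanish at $x=0$, so it suffices to show that $\chi/\Gamma$ is largest at $c$. For $0<x<\lambda$,
\[
\frac{\Gamma(x)}{\Gamma'(x)}=\int_0^x\frac{\Psi'(c-x+t)}{\Psi'(c-x)}\,dt,\qquad \frac{\chi(x)}{\chi'(x)}=\Psi(x)=\int_0^x\frac{\Psi'(t)}{\Psi'(0)}\,dt .
\]
By log-convexity, $\Psi'(z+t)/\Psi'(z)$ is nondecreasing in $z$ for $t\ge0$. The first integral is therefore at least the second when $x<c$, and at most the second when $x>c$. Thus $\chi/\Gamma$ is nondecreasing on $(0,c]$ and nonincreasing on $[c,\lambda]$. It also decreases on $[\lambda,\infty)$, where $\chi=1$. This proves \eqref{eq:tangent}.

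As $\Psi(c-x)\ge c-x$, it follows that $\chi$ lies below its tangent at every $c\in(0,\lambda)$. It also lies below the constant $1$, which touches it at every $c\ge\lambda$. Hence $\chi$ is concave.
\end{proof}

\begin{lemma}\label{lem:step}
For every bounded measurable $f\ge0$, we have $\chi(\tau j+P_\mix f)\ge P_\pi\chi(f)$ at every state.
\end{lemma}
\begin{proof}
Fix $s$. Draw $a\sim\mix(\cdot|s)$ and then the next state $s'$, and let $L$ be as in \eqref{eq:L}. Put $c=\tau j(s)+\E f(s')$. We have to show that $\E[L\chi(f(s'))]\le\chi(c)$. This is clear if $c\ge\lambda$. It is also clear if $c=0$, because $f(s')=0$ almost surely in that case.

Otherwise, apply Lemma \ref{lem:gibbs} with $z=c-f(s')<\lambda$ and take expectations:
\[
\E\big[L\Psi(c-f(s'))\big]\ge c-\E f(s')-\tau\E k(L)=0 .
\]
Now multiply \eqref{eq:tangent} at $x=f(s')$ by $L$ and take expectations, using $\E L=1$.
\end{proof}

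\begin{proof}[Proof of Theorem \ref{th:ce}]
Since $\sigma=\gamma\tau$, equation \eqref{eq:y} reads $y=(1-\gamma)Wb+\gamma c$, where $c:=\tau j+P_\mix y$. Concavity and Lemma \ref{lem:step} give
\[
\chi(y)\ge(1-\gamma)\chi(Wb)+\gamma P_\pi\chi(y).
\]
Iterating this and using $\chi(Wb)\ge b\chi(W)$, we get
\begin{equation}\label{eq:iter}
\chi(y)\ \ge\ (1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t\chi(Wb)\ \ge\ v\,\chi(W),\qquad v:=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^tb .
\end{equation}
Average over $\rho_0$ and use $\chi(\E_{\rho_0}y)\ge\E_{\rho_0}\chi(y)$ and $\E_{\rho_0}v=p$. Together with \eqref{eq:identity}, this proves \eqref{eq:ce} and \eqref{eq:cep}.

Now suppose that $\beta e^Z<1$, that is, $W<\lambda$. Let $K=(\log\Psi')'(W)$. On $[0,W]$, \eqref{eq:Psi'} gives $\Psi'(z)\le e^{Kz}$, and so $\Psi(z)\le(e^{Kz}-1)/K$. For $0<x\le W$, it follows that
\[
\frac{\chi(x)}{\chi(W)}=\exp\Big(-\int_x^W\frac{dz}{\Psi(z)}\Big)\le\frac{1-e^{-Kx}}{1-e^{-KW}} .
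\]
Consequently, whenever $x\ge0$, $q\in[0,1]$ and $\chi(x)\ge q\chi(W)$,
\begin{equation}\label{eq:hoeff}
x\ \ge\ -\frac1K\log\big(1-q+qe^{-KW}\big)\ \ge\ qW-\frac{KW^2}8 .
\end{equation}
The cases $x=0$ and $x>W$ are immediate. The second inequality is Hoeffding's lemma \cite{hoeffding}, in the form $\log(1-q+qe^{-t})\le-qt+t^2/8$.

Lemma \ref{lem:step} and \eqref{eq:iter} give $\chi(c)\ge(P_\pi v)\chi(W)$. Hence $c\ge WP_\pi v-KW^2/8$ by \eqref{eq:hoeff}. As $v=(1-\gamma)b+\gamma P_\pi v$, we conclude that $y\ge Wv-\gamma KW^2/8$, and therefore $\Delta_\sigma\ge\beta\bA-\gamma KW^2/8$. Finally, $\gamma KW^2=\sigma Z^2\beta e^Z/(1-\beta e^Z)$, which gives \eqref{eq:cubic}.
\end{proof}

\subsection*{C. Proof of Theorem \ref{th:opt}}
We first recall why two-valued variables suffice.
\begin{lemma}\label{lem:two}
Let $h:I\to\mathbb R$ be bounded and measurable. If $\E h(L)\ge c$ for all $I$-valued $L$ with mean one and at most two values, then the same holds for all $I$-valued $L$ with mean one.
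\end{lemma}
\begin{proof}
The hypothesis says that $h(1)\ge c$ and that $\frac{h(\ell_1)-c}{\ell_1-1}\le\frac{h(\ell_2)-c}{\ell_2-1}$ whenever $\ell_1<1<\ell_2$. Choose $t$ between the supremum of the left side and the infimum of the right side. Then $h(\ell)\ge c+t(\ell-1)$ on $I$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
\emph{Contraction.} The space $\mathcal F$ is complete. An infimum of concave functions is concave, and $k$ and $L$ are bounded, so $\mathcal T_{\mu,\nu}$ maps $\mathcal F$ into itself. It is a $\gamma$-contraction because $\E(1+xL)=1+x$. Write $F=F_{\mu,\nu}$.

\emph{Lower bound.} Run $\mix$ in any instance, and let $X_t=\prod_{i<t}\pi(a_i|s_i)/\mix(a_i|s_i)$. Then $\E X_t=1$, and a change of measure gives
\begin{equation}\label{eq:lag}
\Delta_\sigma-\mu\bA+\nu\bD=\E\sum_{t\ge0}\gamma^tC_t,\qquad C_t:=(\beta-\mu X_t)g(s_t)+\sigma j(s_t)+\nu X_t\delta(s_t).
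\end{equation}
By \eqref{eq:L}, \eqref{eq:T} and Lemma \ref{lem:two},
\begin{equation}\label{eq:bell}
F(X_t)\le C_t+\gamma\,\E\big[F(X_{t+1})\,\big|\,s_0,a_0,\dots,s_t\big].
\end{equation}
Since $\E|F(X_t)|\le2\|F\|$, the discounted sum of these inequalities telescopes, and \eqref{eq:lag} is at least $F(1)$. Hence $\Phi_\sigma(A,D)\ge\mu A-\nu D+F(1)$.

\emph{Approaching $F(1)$.} Fix $\xi>0$. We build a skeleton on a tree of depth $n$, starting at a root labeled $1$. At an internal node with label $x$, let $g$ attain the minimum in \eqref{eq:T}, and let $L$ attain the infimum within $\xi$. Suppose that $L$ takes the values $\ell_a$ with probabilities $m_a$. Action $a$ then leads to a child labeled $x\ell_a$, and we set
\[
\pi(a)=m_a\ell_a,\qquad \tp(a)=m_a\big(1-(1-\beta)\ell_a\big)/\beta .
\]
Both are probability vectors, and their mixture is $m$. Leaves are absorbing, with one action and $g=l$.

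In this skeleton $X_t$ is the label of $s_t$, and the two sides of \eqref{eq:bell} differ by at most $\xi$ for $t<n$. Thus \eqref{eq:lag} is at most $F(1)+\xi/(1-\gamma)+O(\gamma^n)$. By Lemma \ref{lem:real}, the infimum of \eqref{eq:lag} over finite instances with $l\le g\le u$ and $\bD>0$ equals $F(1)$.

\emph{Duality.} Let $\phi(A',D')$ be the infimum \eqref{eq:Phi} restricted to finite instances, for $l\le(1-\gamma)A'\le u$ and $D'>0$. It is at least $w_0$. It is finite, by Lemma \ref{lem:real} applied to a one-state skeleton with $\pi=\tp$. It is nonincreasing in $D'$. It is convex, because the disjoint union of two instances with a mixed initial distribution averages the triples $(\bA,\bD,\Delta_\sigma)$.

Hence $\phi$ has a subgradient $(\mu,-\nu)$ with $\nu\ge0$ at the interior point $(A,D)$. Every finite instance with $l\le g\le u$ and $\bD>0$ then satisfies
\[
\Delta_\sigma\ge\phi(\bA,\bD)\ge\phi(A,D)+\mu(\bA-A)-\nu(\bD-D).
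\]
Taking the infimum of \eqref{eq:lag} over these instances yields $\phi(A,D)\le\mu A-\nu D+F_{\mu,\nu}(1)$. Since $\Phi_\sigma\le\phi$, the lower bound shows that equality holds throughout.
\end{proof}

\subsection*{D. Proof of Theorem \ref{th:sharp}}
\begin{proof}[Proof of (i)]
Take an initial state with $b=p$. There $\pi$ rises with probability $p$, $\tp$ rises with probability $q=pe^{-Z}/(1-p+pe^{-Z})$, and both fall otherwise. By \eqref{eq:y} and \eqref{eq:jkl},
\[
\Delta_\sigma-\beta A=\gamma W\beta(q-p)+\sigma j\le\sigma\beta\big[Z(q-p)+\kl(q\|p)\big]=-\sigma\beta\Lambda_p(Z).
\]
Jensen's inequality gives $\Lambda_p\ge0$. As $\beta\to0$, we have $Z\to0$ and $\Lambda_{1/2}(Z)=\log\cosh(Z/2)\sim Z^2/8$, which matches \eqref{eq:cubic}.
\end{proof}

\begin{proof}[Proof of (ii)]
Since $\Delta_\sigma\ge\Delta_{\gamma\sigma}$, Theorem \ref{th:ce} with $\gamma\sigma$ in place of $\sigma$ gives $\Phi_\sigma(A)-w_0\ge\chi^{-1}(p\chi(W))$ for every $\gamma$.

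For the converse, let $M=\min\{W,\lambda\}$, so that $\chi(M)=\chi(W)$. Fix $z^*\in(0,M)$ and a large integer $N$, and put
\[
z_0=\chi^{-1}\big(p\chi(z^*)\big),\qquad h=(z^*-z_0)/N,\qquad z_i=z_0+ih .
\]
The constants in the $O(\cdot)$ terms below do not depend on $i$ or $N$, because $[z_0,z^*]$ is a compact subset of $(0,\lambda)$.

The skeleton has states $0,\dots,N$ and $\bot$. It starts at $0$, and $b(i)=\chi(z_i)/\chi(z^*)$. At a state $i<N$, one either advances to $i+1$ or falls. The probabilities of falling under $\pi$ and $\mix$ are
\[
f_i=1-\frac{\chi(z_i)}{\chi(z_{i+1})}=\frac h{\Psi(z_i)}+O(h^2),\qquad m_i=f_i\Psi'(z_i),
\]
respectively. Thus $\tp$ falls with probability $(m_i-(1-\beta)f_i)/\beta$, which lies in $[0,1]$ for small $h$. At state $N$, policy $\pi$ stays. If $W\le\lambda$, then $\tp$ stays as well. Otherwise $\tp$ falls with probability $h/\beta$ and stays with the remaining probability. We have $P_\pi b=b$ and $b(0)=p$, so the skeleton has the prescribed advantage for every $\gamma$.

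Let $\bar y_i$ be the limit of $y(i)$ as $\gamma\to1$. Note that $k(0)=\log(1/\beta)$ and $k(1)=k'(1)=0$. If $W\le\lambda$, then $\bar y_N=W$. Otherwise \eqref{eq:L} and \eqref{eq:y} give $\bar y_N=\sigma j(N)/h=\lambda+O(h)$. In both cases $\bar y_N=M+O(h)$.

For $i<N$, the ratio $L$ equals $1/\Psi'(z_i)$ on falling and $1+O(h)$ on advancing. The equality case of Lemma \ref{lem:gibbs} therefore yields
\[
\sigma j(i)=m_iz_i-f_i\Psi(z_i)+O(h^2)=m_iz_i-h+O(h^2).
\]
Substituting this into $\bar y_i=\sigma j(i)+(1-m_i)\bar y_{i+1}$, we find
\[
\bar y_i-z_i=(1-m_i)(\bar y_{i+1}-z_{i+1})+O(h^2).
\]
Hence $\limsup_{\gamma\to1}(\Phi_\sigma(A)-w_0)\le\bar y_0\le z_0+(M-z^*)+O(h)$. Let $N\to\infty$ and then $z^*\to M$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $b_t=\E_\pi b(s_t)\in[0,1]$. As in \cite{cpi}, the mixture follows $\pi$ for the first $t$ steps with probability $(1-\beta)^t$. Since $b\ge0$,
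\[
\frac{\Delta_0-w_0}W\ge(1-\gamma)\sum_{t\ge0}\gamma^t(1-\beta)^tb_t=(1-\beta)^np+(1-\gamma)\sum_{t\ge0}\gamma^t\big[(1-\beta)^t-(1-\beta)^n\big]b_t .
\]
The last sum is smallest when $b_t=0$ for $t<n$ and $b_t=1$ for $t>n$. Summing the geometric series gives the stated value as a lower bound.

For equality, take states $0,\dots,n+1$ and $\bot$, and start at $0$. Policy $\pi$ advances and then stays at $n+1$, while $\tp$ always falls. Set $b(t)=0$ for $t<n$, $b(n)=\frac{p-\gamma^{n+1}}{(1-\gamma)\gamma^n}\in(0,1]$ and $b(n+1)=1$. This skeleton has the prescribed $p$, and both estimates above are equalities for it.
\end{proof}

\end{document}
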